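# Robust Matrix Completion on Arbitrary Observation Patterns

Claude

*Autonomous unpublished manuscript*

## Abstract

We give polynomial-time algorithms that recover a rank-$r$ matrix $L=U\Sigma V^\top$ from a worst-case set $\Omega$ of its entries. The randomness usually required of $\Omega$ is replaced by a smoothed-analysis assumption. The rows of $U$ and $V$ are independent, with unknown and possibly different well-conditioned distributions, and $\Omega$ may be chosen with full knowledge of these distributions.

With $n$ rows and columns, any $\widetilde O(nr^2)$ observations suffice to recover $L$ exactly on submatrices containing $99\%$ of $\Omega$. This holds even if an adversary corrupts an inverse polylogarithmic fraction, independent of $r$, of the observations in every row and column. If $\Omega$ has a constant spectral gap, we recover all of $L$ and tolerate a constant fraction of corruptions. Without corruptions, we recover all of $L$ whenever $\Omega$ is $\mathrm{poly}(r,\log n)$-connected. No sample bound depends on the condition number of $L$.

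## 1 Introduction

Given a set $\Omega$ of positions in a matrix, observed values $M_{ij}$ and a loss $\ell$, the problem of *low-rank recovery on an observed set* is

$$\min_{\mathrm{rank}(A)\le r}\ R(A)=\sum_{(i,j)\in\Omega}\ell(M_{ij}-A_{ij}).\tag{1}$$

The squared loss gives matrix completion, and a robust loss gives robust PCA. These are the main applications of the greedy and local search algorithms of Axiotis & Sviridenko (2021). Their guarantees depend on the rank-restricted condition number of $R$, which is infinite as soon as one entry is missing. In the worst case, completion with bounded entries is NP-hard even when the rank is relaxed to any constant (Hardt et al., 2014; Fei et al., 2026). General results on exact recovery therefore assume that $\Omega$ is random or resembles a random set. In recommender systems, it usually does not.

We remove this assumption when the factors of the hidden matrix contain some independent randomness. Let $n$ be the total number of rows and columns. Ignoring the dependence on a smoothing parameter $\tau$, our results are the following.

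1. On every pattern with spectral gap $\gamma$ and degrees $\widetilde\Omega(r^2/\gamma^2)$, we recover the whole matrix despite a $\mathrm{poly}(\gamma)$ fraction of adversarial outliers per row and column. Dense noise is amplified by $O(1/\gamma)$.
2. Under **every** choice of sampling probabilities, $\widetilde O(nr^2)$ observations suffice to recover exactly a set of entries carrying $99\%$ of the sampling mass. The tolerated outlier fraction does not depend on $r$.
3. Without outliers, we recover the whole matrix on **every** $\mathrm{poly}(r,\log n)$-connected pattern. Connectivity $r$ is needed in general, even with unlimited computation.

**Observation patterns.** The theory of uniform sampling began with Candès & Recht (2009) and now has order-optimal sample bounds (Hariri, 2026; Yan et al., 2026). Semi-random models (Cheng & Ge, 2018) still require a uniform lower bound on every sampling probability. For fixed patterns, Bhojanapalli & Jain (2014) need gap $1-O(1/(\mu r))$, where $\mu$ is the incoherence. Norm-based methods allow any pattern (Srebro & Shraibman, 2005; Lee & Shraibman, 2013), but their error bounds decay only polynomially with the number of samples.

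Rigidity theory studies which patterns determine a generic matrix (Singer & Cucuringu, 2010; Király et al., 2015), including through connectivity conditions (Villányi, 2025; Garamvölgyi et al., 2025). It does not supply efficient recovery algorithms. Rank one is an exception (Cosse & Demanet, 2021).

For adversarial outliers, the standard guarantee is a fraction $O(1/(\mu r))$, even under uniform sampling (Cherapanamjeri et al., 2017). The constant fraction of Candès et al. (2011) requires random locations.

**A substitute for the rank-restricted condition number.** Two low-rank matrices differ by a matrix with entries $u_i^\top x_j-y_i^\top\hat v_j$, where $u$ is a factor of the first and $\hat v$ is a factor of the second. Suppose that this difference vanishes on $\Omega$. Averaging it against suitable dual vectors produces a nearly harmonic matrix-valued function on the graph $\Omega$. A spectral gap forces this function to be constant, and a constant is only a change of basis.

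The conditions needed on $u$ and on $\hat v$ are *separate*, so those on $\hat v$ can be imposed in a semidefinite program. This argument is our main technical contribution. We combine it with four known ideas:

- sum-of-squares relaxations with outlier indicators (Hopkins & Li, 2018; Kothari et al., 2018);
- fourth-moment certificates (Barak et al., 2012);
- expander decomposition (Kannan et al., 2004), used for semirandom planted problems by Guruswami et al. (2023);
- smoothed analysis (Spielman & Teng, 2004).

**Roadmap.** Section 2 states the algorithms and their guarantees. Sections 3 and 4 give consequences for robust PCA and recommender systems. The proofs of the theorems are in the appendix.

## 2 Algorithms & Theoretical Guarantees

We view $\Omega$ as a bipartite graph on $n$ vertices. We write $\bar r=r+\lceil\log_2 n\rceil$, and $C$ denotes a sufficiently large absolute constant.

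**Definition 2.1.** A random matrix with $r$ columns is *$\tau$-smoothed* if its rows are independent and each row $u$ satisfies

$$I\preceq\mathbb E\,uu^\top\preceq\tau I,\qquad \|u\|_2^2\le\tau\bar r,\qquad \mathrm{Var}(u^\top Qu)\le\tau^2\|Q\|_F^2\ \text{ for all }Q.$$

For example, take arbitrary vectors $\bar u_i$ and let $u_i=\bar u_i+\sigma g_i$, with $g_i$ standard Gaussian. Condition on the high-probability event that every $\|g_i\|_2^2$ is $O(\bar r)$, and rescale. The result is $\tau$-smoothed with $\tau=O(1+\max_i\|\bar u_i\|_2^2/\sigma^2)$.

Throughout, $\Omega$ is fixed first, and $\tau$-smoothed matrices $U,V$ are then drawn. An adversary who sees them chooses $\Sigma\in\mathbb R^{r\times r}$, outliers $S$ and noise $N$. We observe

$$M=L+S+N\ \text{ on }\Omega,\qquad L=U\Sigma V^\top.$$

We call $S$ *$\alpha$-sparse* if it is nonzero on at most an $\alpha$ fraction of the observed entries of each row and column.

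The algorithms know $r$ and $\tau$, but not the distributions. Each solves at most $n$ semidefinite programs of polynomial size. We state the guarantees for exact solutions of these programs and treat finite precision in Appendix A.1.

### 2.1 Patterns with a spectral gap

Let $H$ be a bipartite multigraph without isolated vertices, with degrees $d_i,d_j$. For a scalar-, vector- or matrix-valued function $f$ on its edges, let $\mathrm{avg}(f)$ be its mean, and put $\|f\|^2=\mathrm{avg}\|f_{ij}\|_F^2$. Products of functions are taken edge by edge.

A *row function* depends only on $i$, and a *column function* only on $j$. The operator $\mathsf R$ averages over the edges of each row, and $\mathsf C$ does so for each column. Both are orthogonal projections.

The graph has *gap* at least $\gamma\in(0,1]$ if $\mathsf{RC}-\mathrm{avg}$ has norm at most $1-\gamma$. This norm is the second singular value of the normalized biadjacency matrix. We measure errors on all entries, observed or not, by

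$$\|E\|_\pi^2=\sum_{i,j}\frac{d_id_j}{|H|^2}\|E_{ij}\|_F^2 .$$

Set

$$\rho=2\sqrt{\tau\bar r},\quad \eta=\frac{\gamma}{36\sqrt\tau},\quad \delta=\frac\eta\rho,\quad \alpha_\gamma=\Big(\frac{\gamma}{700\tau}\Big)^4,\quad d_\gamma=\frac{C\tau^4\bar r^2\log n}{\gamma^2}.$$

**Definition 2.2.** Let $v,\tilde v$ be column functions with values in $\mathbb R^{r\times k}$. We call $\tilde v$ a *dual* of $v$ if the following hold for all row functions $f$ into $\mathbb R^r$, for both $g=f$ and $g=\mathsf Cf$, and for all edge functions $h$ into $\mathbb R^k$:

- **(D1)** $\mathrm{avg}(\tilde vv^\top)=I$, and $\tilde v_j^\top\tilde v_j\preceq\rho^2I$ for all $j$.
- **(D2)** $\|\mathsf R[(\tilde vv^\top-I)g]\|\le\delta\|f\|$.
- **(D3)** $\|v^\top g\|^2\le2\tau\|g\|^2+\delta^2\|f\|^2$.
- **(D4)** $\|\mathsf R[\tilde vh]\|\le2\|h\|$.

For $k=1$, symmetric matrices $W_j$ form a *spread certificate* for $v$ if

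- **(D5)** $W_j\preceq\tau I$ for all $j$, and $\|\mathsf R[h(vv^\top-W)]_i\|_F^2\le4\tau^2\,\mathsf R[h^2]_i$ for all $h$ and all rows $i$.

For row functions, exchange rows and columns.

After squaring, each inequality says that a matrix of polynomial size, with entries polynomial in $v,\tilde v,W$, is positive semidefinite. It can therefore be imposed on a pseudo-expectation (see Appendix A.1).

> **Algorithm 1: Complete**$(H,\gamma)$
> 1. Introduce variables $\hat u_i,\hat v_j,\tilde v_j\in\mathbb R^r$, symmetric $W_j\in\mathbb R^{r\times r}$, and a scalar $w_{ij}$ for each edge.
> 2. Impose (D1)–(D5) on $(\hat v,\tilde v,W)$, together with $w^2=w$, $\mathsf Rw\le\alpha_\gamma$ and $\mathsf Cw\le\alpha_\gamma$.
> 3. Find a degree-8 pseudo-expectation that minimizes $\widetilde{\mathbb E}\|(1-w)(M-\hat u^\top\hat v)\|^2$.
> 4. Return a best rank-$r$ approximation, in $\|\cdot\|_\pi$, of $(\widetilde{\mathbb E}\,\hat u_i^\top\hat v_j)_{i,j}$.

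The last step is an SVD after rescaling rows and columns.

**Theorem 2.3** (Algorithm 1 analysis). *Let $H$ be any pattern with gap at least $\gamma$ and minimum degree at least $d_\gamma$. With probability at least $1-2n^{-5}$, the following holds for all $\Sigma$, all $N$, and all $S$ that are $\alpha_\gamma$-sparse on $H$. Algorithm 1 returns $A$ of rank at most $r$ with*

$$\|A-L\|_\pi\le\frac{1400\,\tau}{\gamma}\,\|N\| .$$

*In particular, $A=L$ when $N=0$.*

Appendix A.2 contains the proof.

### 2.2 Arbitrary patterns

A general pattern need not determine the whole matrix, so the algorithm must also decide where to predict. For $0<\epsilon<1$, put $\gamma(\epsilon)=\epsilon^2/(128\lceil\log_2n\rceil^2)$.

> **Algorithm 2: Decompose and Complete**$(\Omega,\epsilon)$
> 1. Set $\gamma=\gamma(\epsilon)$ and $d=d_\gamma$.
> 2. Repeat while either rule applies:
>    - Delete a vertex whose degree is below $d$, or below $\epsilon/4$ times its original degree.
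>    - In a component with gap below $\gamma$, find a cut of conductance at most $\sqrt{2\gamma}$ and delete its edges.
> 3. Run Algorithm 1 on each remaining component. Call its rectangle of rows and columns a *block*.
> 4. Stack the rank-$r$ factors of the results, using zero vectors for deleted vertices, and return their product.

**Theorem 2.4** (Algorithm 2 analysis). *Let $\Omega$ be arbitrary and let $\g=\gamma(\epsilon)$. The blocks contain all but $\epsilon|\Omega|+nd$ entries of $\Omega$, where*

$$d=d_\gamma=O(\tau^4\epsilon^{-4}\,\bar r^2\log^5n).$$

*Put $\alpha=\epsilon\alpha_\gamma/4=\Theta(\epsilon^9\tau^{-4}\log^{-8}n)$. With probability at least $1-2n^{-4}$, for all $\Sigma$, all $N$ and all $\alpha$-sparse $S$, the output $A$ has rank at most $r$ and satisfies the bound of Theorem 2.3 on every block. If $N=0$, then $A=L$ on every entry of every block.*

Appendix A.3 contains the proof.

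### 2.3 Highly connected patterns

A highly connected pattern may have a tiny gap. Its completed blocks then have unrelated bases, and two blocks may be joined by just one observation. We align many blocks at once, using a set of observations called a *link*, which is defined in Appendix A.4.

Let $D=\lceil(\tau\bar r)^{c}\rceil$ for a large absolute constant $c$, and let $K=20D^2$.

> **Algorithm 3: Merge**$(\Omega)$
>
> Maintain a partition of the vertices into singletons and *groups*. Every group has at least $K$ vertices and lies in a known rank-$r$ submatrix of $L$. Start with singletons, and repeat until one part remains:
> 1. If a singleton has $D$ neighbors in one group, add it to that group by solving a linear system.
> 2. Otherwise, Lemma A.7 finds one of the following.
>    - A subgraph of minimum degree at least $K$ and gap at least $\gamma(1/2)$, one side of which consists of singletons. Complete it by Algorithm 1 and make that side a group.
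>    - A link. Merge its groups by Lemma A.6.

**Theorem 2.5** (Algorithm 3 analysis). *Let $\Omega$ be any $K^2$-vertex-connected pattern, where $K^2=\mathrm{poly}(r,\tau,\log n)$. Suppose that $U$ and $V$ are independent, $\Sigma$ is invertible, and $S=N=0$. Then Algorithm 3 returns $L$ with probability $1-O(n^{-2})$.*

Appendix A.4 contains the proof.

## 3 Optimization Applications

Robust PCA on an observed set is problem (1) with $R(A)$ equal to the number of observations on which $A$ and $M$ disagree. Theorem 2.4 competes with the planted solution without relaxing the rank.

**Corollary 3.1.** *In the setting of Theorem 2.4, suppose that $N=0$ and $|\Omega|\ge nd/\epsilon$. Then $\mathrm{rank}(A)\le r$ and $R(A)\le R(L)+2\epsilon|\Omega|$. Every outlier inside a block is located and corrected.*

Indeed, $A=L$ on the blocks, and at most $2\epsilon|\Omega|$ observations lie outside them.

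## 4 Machine Learning Applications

In a recommender system, the entries of interest are those likely to be requested. We can predict them under any sampling probabilities.

**Corollary 4.1.** *Let each entry be observed independently, and independently of $U,V$, with an arbitrary unknown probability $p_{ij}$. Suppose that $m=\sum p_{ij}\ge nd/\epsilon$, that $N=0$, and that $S$ is $\alpha$-sparse, with $d,\alpha$ as in Theorem 2.4. With probability $1-O(n^{-4})$, the blocks of Algorithm 2 have $p$-mass at least $(1-8\epsilon)m$, and $A=L$ on them.*

*Proof.* There are at most $(n+1)^n$ families of vertex-disjoint blocks. Suppose that a fixed family misses $p$-mass more than $8\epsilon m$. By the Chernoff bound it misses more than $4\epsilon m$ observations, except with probability $e^{-\epsilon m}$. Since $\epsilon m\ge Cn\log n$, a union bound over the families applies.

Also $|\Omega|\le2m$, except with probability $e^{-m/3}$. In that case the returned family misses at most $3\epsilon m$ observations, by Theorem 2.4. ∎

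The pattern may also be correlated with the matrix. Suppose that the factors are standard Gaussian, and that a platform chooses the $p_{ij}$ arbitrarily after seeing the factors plus independent Gaussian noise of variance $\sigma^2$. Given this view, the rows are independent Gaussians. With high probability they fit the example after Definition 2.1 with $\tau=O(1+\bar r/\sigma^2)$, so the corollary applies.

## 5 Conclusions

Independent randomness in the factors can replace randomness in the observation pattern, for both exact and robust completion. The results have three main limitations:

- The sample bound is $\widetilde O(nr^2)$, whereas there are only $\Theta(nr)$ parameters.
- The semidefinite programs are too large for practical use.
- Theorem 2.5 does not allow outliers.

It would be interesting to obtain the same guarantees by local search.

## A Appendix

### A.1 Preliminaries and Notation

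Put $\lambda=10\ln n$. We may assume that $r\le n$.

**Lemma A.1** (Matrix Bernstein; Tropp, 2012). *Let $Z_j$ be independent random matrices with both dimensions at most $n^2$, and with $\|Z_j\|_2\le\Lambda$. Each of the following fails with probability at most $2n^{-8}$.*

*(a) If $\mathbb EZ_j=0$, and both $\sum\mathbb EZ_jZ_j^\top$ and $\sum\mathbb EZ_j^\top Z_j$ have norm at most $\sigma^2$, then*

$$\Big\|\sum Z_j\Big\|_2\le\sqrt{2\sigma^2\lambda}+\tfrac23\Lambda\lambda.$$

*(b) If $Z_j\succeq0$, then $\sum Z_j\preceq2\sum\mathbb EZ_j+4\Lambda\lambda I$.*

To obtain (b), put $B=\sum\mathbb EZ_j+4\Lambda\lambda I$ and apply (a) to $B^{-1/2}(Z_j-\mathbb EZ_j)B^{-1/2}$. Both parameters are then at most $1/(4\lambda)$, so the sum has norm at most $1$.

**Pseudo-expectations.** Consider polynomial equations $p=0$ and polynomial matrix inequalities $P\succeq0$. A *degree-8 pseudo-expectation* is a linear functional $\widetilde{\mathbb E}$ on polynomials of degree at most 8 such that

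$$\widetilde{\mathbb E}1=1,\qquad\widetilde{\mathbb E}q^2\ge0,\qquad\widetilde{\mathbb E}[pq]=0,\qquad\widetilde{\mathbb E}[z^\top Pz]\ge0.$$

Here $q$ and $z$ range over polynomials and vectors of polynomials for which the total degree is at most 8. These conditions form a semidefinite program of polynomial size. Evaluation at an actual solution satisfies them.

For a function $f$ with polynomial entries, $\|f\|$ will mean $(\widetilde{\mathbb E}\,\mathrm{avg}\|f_{ij}\|_F^2)^{1/2}$. This seminorm satisfies the triangle and Cauchy–Schwarz inequalities. Bounds on numerical linear operators remain valid for it. So do the imposed inequalities, such as (D1)–(D5), when $f$ and $h$ have polynomial entries. We apply these to matrix-valued functions column by column. Every function whose seminorm is taken below has degree at most 4.

**Finite precision.** Suppose that the entries of $L$ and $M$ are bounded by $2^b$. The feasible assignments exhibited below then have magnitude $2^b\mathrm{poly}(n)$, so we can bound all moments accordingly. Keep $\widetilde{\mathbb E}1=1$ and $\widetilde{\mathbb E}q^2\ge0$ exact, and relax the other constraints by a slack $\epsilon_0$. Mixing the true assignment with a little Gaussian measure gives an interior ball of inverse exponential radius, so the ellipsoid method applies.

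The polynomials in our proofs have coefficients $(2^bn)^{O(1)}$. The slack therefore changes the conclusions by at most $\epsilon_0^{\Omega(1)}(2^bn)^{O(1)}$, and additive error $2^{-b}$ takes time $\mathrm{poly}(n,b)$. If $N=0$ and the entries of $L$ are $b$-bit rationals, rounding by continued fractions recovers them exactly. For the bit complexity of Theorem 2.5 we make this assumption and round after every step.

### A.2 Proof of Theorem 2.3 (spectral gap)

We first show that smoothed factors have duals.

**Lemma A.2.** *Let $H$ be a fixed simple graph of minimum degree $d\ge d_\gamma$, and let $v_j$ be the rows of a $\tau$-smoothed matrix. With probability at least $1-n^{-5}$, the function $v$ has a dual and a spread certificate.*

*Proof.* Put $W_j=\mathbb Ev_jv_j^\top$, $v_j^\circ=W_j^{-1}v_j$ and $Z_j=v_j^\circ v_j^\top-I$. Then

$$\mathbb EZ_j=0,\quad\|Z_j\|_2\le2\tau\bar r,\quad\mathbb EZ_jZ_j^\top\preceq\tau\bar rI,\quad\mathbb EZ_j^\top Z_j\preceq\tau^2\bar rI.$$

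Fix one of the choices $g=f$ and $g=\mathsf Cf$. On scalar row functions, let $P_j$ be the self-adjoint operator with quadratic form $|H|^{-1}\sum_{i\sim j}g_{ij}^2$. By Jensen's inequality, this form is at most

$$|H|^{-1}\sum_{i\sim j}f_i^2\le\|f\|^2/d.$$

Thus $0\preceq P_j\preceq I/d$. Moreover $\sum_jP_j$ has quadratic form $\|g\|^2\le\|f\|^2$.

The map $f\mapsto\mathsf R[Zg]$ equals $\sum_jP_j\otimes Z_j$. By Lemma A.1(a), its norm is at most

$$3\tau\sqrt{\bar r\lambda/d}\le\delta/4.$$

Testing on constant functions shows that $B=\mathrm{avg}(v^\circ v^\top)$ satisfies $\|B-I\|_2\le\delta/4$. In particular, $\|B^{-1}\|_2\le1.01$.

Define $\tilde v=B^{-1}v^\circ$. Then (D1) holds. Condition (D2) follows from

$$\tilde vv^\top-I=B^{-1}\big(Z-(B-I)\big).$$

Apply Lemma A.1(b) to $\sum_jP_j\otimes v_jv_j^\top$. Since $4\tau\bar r\lambda/d\le\delta^2$, this gives (D3).

Since $\mathbb Ev_j^\circ v_j^{\circ\top}\preceq I$, the same argument gives $\|v^{\circ\top}f\|^2\le3\|f\|^2$. Hence $\|\tilde v^\top f\|\le2\|f\|$. Taking adjoints yields (D4).

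Finally, let $q_j$ be the vectorization of $v_jv_j^\top-W_j$. Definition 2.1 gives $\mathbb Eq_jq_j^\top\preceq\tau^2I$ and $\|q_j\|_2\le2\tau\bar r$. For each row $i$, Lemma A.1(b) gives

$$\frac1{d_i}\sum_{j\sim i}q_jq_j^\top\preceq\Big(2\tau^2+\frac{16\tau^2\bar r^2\lambda}{d}\Big)I\preceq4\tau^2I.$$

This implies (D5). We have used at most $n+5$ events. ∎

The next lemma takes the place of restricted strong convexity. It allows multigraphs and matrix-valued factors.

**Lemma A.3.** *Let $H$ have gap at least $\gamma$. Let $u$ be a numerical row function with a dual $\tilde u$, and let $x^0$ be a numerical column function. Let $\hat u,\hat v,\tilde v$ be variables, and let $\widetilde{\mathbb E}$ satisfy (D1)–(D4) for $(\hat v,\tilde v)$. Define*

$$G=\mathrm{avg}(x^0\tilde v^\top),\quad x=x^0-G\hat v,\quad y=\hat u-G^\top u,\quad\Delta=\|x\|+\|y\|.$$

*Then the error $e=u^\top x^0-\hat u^\top\hat v$ equals $u^\top x-y^\top\hat v$ on all pairs $(i,j)$, and*

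$$\Delta\le\frac{24\sqrt\tau}{\gamma}\Big(\|\mathsf C[\tilde ue]\|+\|\mathsf R[\tilde ve^\top]\|\Big),\qquad\|\widetilde{\mathbb E}e\|_\pi\le\sqrt{3\tau}\,\Delta.\tag{2}$$

*Proof.* The identity for $e$ is immediate. Let $\nu$ be the sum in parentheses in (2), and put

$$X=\mathsf R[x\tilde v^\top],\quad Y=\mathsf C[\tilde uy^\top],\quad\xi=x-Y\hat v,\quad\zeta=y-X^\top u.$$

*The remainders are small.* Expanding $e$ gives

$$\mathsf C[\tilde ue]=\xi+\mathsf C[(\tilde uu^\top-I)x],\qquad\mathsf R[\tilde ve^\top]=-\zeta-\mathsf R[(\tilde v\hat v^\top-I)y].$$

By (D2) and $\delta\le\eta$,

$$\|\xi\|+\|\zeta\|\le\nu+\eta\Delta.\tag{3}$$

*The pair $(X,Y)$ is nearly harmonic.* Substitute $x=Y\hat v+\xi$ into the definition of $X$:

$$X^\top-\mathsf RY^\top=\mathsf R[(\tilde v\hat v^\top-I)Y^\top]+\mathsf R[\tilde v\xi^\top].$$

Here $Y^\top=\mathsf C[y\tilde u^\top]$, and the row function $y\tilde u^\top$ has seminorm at most $\rho\|y\|$. Thus (D2) and (D4) give

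$$\|X-\mathsf RY\|\le\eta\|y\|+2\|\xi\|.$$

Symmetrically, $\|Y-\mathsf CX\|\le\eta\|x\|+2\|\zeta\|$. By (3), the two left-hand sides sum to at most $\theta:=2\nu+3\eta\Delta$.

*The gap makes the pair small.* By (D1), the mean $\mathrm{avg}(X)=G\,(I-\mathrm{avg}(\hat v\tilde v^\top))$ has seminorm zero. Therefore

$$\|X\|\le\|\mathsf{RC}X\|+\theta\le(1-\gamma)\|X\|+\theta.$$

It follows that $\|X\|\le\theta/\gamma$ and $\|Y\|\le2\theta/\gamma$.

*Conclusion.* By (D3),

$$\|Y\hat v\|\le\sqrt{2\tau}\|Y\|+\eta\|y\|,\qquad\|X^\top u\|\le\sqrt{2\tau}\|X\|+\eta\|x\|.$$

Together with (3), these give

$$\Delta\le\frac{3\sqrt{2\tau}\,\theta}{\gamma}+\nu+2\eta\Delta\le\frac{6\sqrt\tau}{\gamma}\theta=\frac{12\sqrt\tau}{\gamma}\nu+\frac\Delta2.$$

This is the first bound in (2).

For the second, apply (D3) to each constant function $f=y_i$ and average over $i$. This yields $\widetilde{\mathbb E}\|y^\top\hat v\|_\pi^2\le3\tau\|y\|^2$. Likewise $\widetilde{\mathbb E}\|u^\top x\|_\pi^2\le3\tau\|x\|^2$. Finish with the triangle inequality and $(\widetilde{\mathbb E}q)^2\le\widetilde{\mathbb E}q^2$. ∎

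Next, the error cannot concentrate on the outliers.

**Lemma A.4.** *In Lemma A.3, suppose that $u$ has a spread certificate and that $\widetilde{\mathbb E}$ satisfies the constraints of Algorithm 1. Write $\alpha=\alpha_\gamma$. Let $z$ be either $w$ or the indicator of an $\alpha$-sparse set. Then $\|ze\|\le\sqrt{3\tau}\,\alpha^{1/4}\Delta$.*

*Proof.* Fix a row $i$, and put $Q=\mathsf R[z(\hat v\hat v^\top-W)]_i$. Since $z^2=z$,

$$\widetilde{\mathbb E}\,\mathsf R[(z\,y^\top\hat v)^2]_i=\widetilde{\mathbb E}\,\mathsf R[(zy)^\top W(zy)]_i+\widetilde{\mathbb E}\,y_i^\top Qy_i.$$

The constraints $W\preceq\tau I$ and $\mathsf Rz\le\alpha$ bound the first term by $\tau\alpha\,\widetilde{\mathbb E}\|y_i\|_2^2$.

By Lagrange's identity, $\|Q\|_F^2\|y_i\|_2^2-\|Qy_i\|_2^2$ is a sum of squares. Apply (D5) with $h$ equal to $z$ times each coordinate of $y_i$, and sum. We obtain

$$\widetilde{\mathbb E}\|Qy_i\|_2^2\le\widetilde{\mathbb E}\big[\|Q\|_F^2\|y_i\|_2^2\big]\le4\tau^2\alpha\,\widetilde{\mathbb E}\|y_i\|_2^2.$$

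By Cauchy–Schwarz, the second term is at most $2\tau\sqrt\alpha\,\widetilde{\mathbb E}\|y_i\|_2^2$.

Averaging over $i$ gives $\|z\,y^\top\hat v\|^2\le3\tau\sqrt\alpha\|y\|^2$. The same argument on columns gives $\|z\,u^\top x\|^2\le3\tau\sqrt\alpha\|x\|^2$. ∎

*Proof of Theorem 2.3.* Assume that Lemma A.2 holds for both $U$ and $V$. Let $s$ be the indicator of the support of $S$. The assignment $\hat u_i=\Sigma^\top u_i$, $\hat v_j=v_j$, $w=s$, with the certificates of $v$, is feasible. Hence the optimum is at most $\|N\|^2$.

Apply Lemma A.3 with $x_j^0=\Sigma v_j$, so that $e=L-\hat u^\top\hat v$. On the edges,

$$e=(1-s)(1-w)(M-\hat u^\top\hat v-N)+se+(1-s)we.$$

The first term has seminorm at most $2\|N\|$. Lemma A.4 therefore gives

$$\|e\|\le2\|N\|+2\sqrt{3\tau}\,\alpha_\gamma^{1/4}\Delta.$$

By (2) and (D4),

$$\Delta\le\frac{96\sqrt\tau}{\gamma}\|e\|\le\frac{192\sqrt\tau}{\gamma}\|N\|+\frac\Delta2.$$

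The second bound in (2) now gives $\|\widetilde{\mathbb E}e\|_\pi\le700(\tau/\gamma)\|N\|$. Since $\mathrm{rank}(L)\le r$, passing to a best rank-$r$ approximation at most doubles this error. ∎

### A.3 Proof of Theorem 2.4 (arbitrary patterns)

**Lemma A.5.** *Run step 2 of Algorithm 2, with any threshold $d\ge1$, on a bipartite multigraph with $n'$ vertices and $m\le n^2/2$ edges. It takes polynomial time and deletes at most $\epsilon m+n'd$ edges.*

*Proof.* The algorithmic form of Cheeger's inequality supplies the required cuts. Vertex deletions remove at most $n'd+\epsilon m/2$ edges.

Charge each cut evenly to the edge endpoints on its side of smaller volume. Each endpoint pays at most $\sqrt{2\gamma}$, and the volume of its component at least halves. The cuts therefore remove at most

$$2m\sqrt{2\gamma}\,\log_2(2m)\le\epsilon m/2$$

edges. ∎

*Proof of Theorem 2.4.* Lemma A.5 gives the coverage bound. Every remaining component has gap at least $\gamma$ and minimum degree at least $d_\gamma$. Each vertex keeps an $\epsilon/4$ fraction of its degree, so $S$ is $\alpha_\gamma$-sparse on each component.

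The components depend only on $\Omega$. We may therefore apply Theorem 2.3 to each and take a union bound. They are vertex-disjoint, so stacking their factors gives a matrix of rank at most $r$ that agrees with every block estimate. ∎

### A.4 Proof of Theorem 2.5 (connected patterns)

Here $\gamma=\gamma(1/2)$. We use two elementary facts.

First, for a fixed set of at least $D$ rows of $U$ or $V$, Lemma A.1(a) gives

$$0.9I\preceq\text{average of }vv^\top\preceq1.1\tau I,\tag{4}$$

except with probability $2n^{-8}$. In particular, these vectors span $\mathbb R^r$.

Second, a known rank-$r$ submatrix of $L$ reveals all linear relations among its columns. A row known on a spanning set of these columns is therefore known on all of them. Consequently, two known rank-$r$ submatrices that share a spanning set of columns, or of rows, determine the smallest rectangle containing both.

A *link* is a set of observations with the following structure, up to transposition. The observations lie in distinct columns, all belonging to groups. These groups are its column nodes. Its row nodes are of one of two kinds.

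- *Width $k=1$.* They are individual rows, and each has at most one edge to each column node.
- *Width $k=r$.* They are groups, the observations lie in distinct rows, and each observation joins two different groups.

The resulting multigraph must have minimum degree at least $D$ and gap at least $\gamma$. In both cases, at least two groups occur as nodes.

**Lemma A.6.** *Fix a link independently of $U,V$. With probability $1-O(n^{-3})$, one semidefinite program recovers a rank-$r$ submatrix containing all the groups that are its nodes.*

*Proof.* We use $a$ for row nodes, $b$ for column nodes and $t$ for edges. Let $u_t,v_t$ be the factor vectors of the observation $t$, and define $u_t^\circ,v_t^\circ$ as in Lemma A.2.

*Coordinates.* The known submatrix of $b$ reveals the vectors $v_t$ at $b$ up to one invertible linear map. Whiten them approximately. By (4), we obtain known vectors $\psi_t$ and an unknown matrix $V_b$ with

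$$v_t=V_b\psi_t,\qquad\tfrac12I\preceq V_bV_b^\top\preceq2\tau I.$$

For width $r$, we similarly obtain $u_t=U_a\phi_t$. For width 1, put $U_a=u_t$ and $\phi_t=1$.

The function $(V_b)$ has the dual $(V_b^{-\top})$. The function $u=(U_a)$ also has a dual $\tilde u$. It is $(U_a^{-\top})$ for width $r$, and it comes from Lemma A.2 for width 1.

It suffices to find all the matrices $U_a^\top\Sigma V_b$. They determine $L$ on the rectangle spanned by the endpoints of the observations, and the second fact above then merges the groups.

*The program.* Use variables $\hat u_a\in\mathbb R^{r\times k}$, $\hat v_b,\tilde v_b\in\mathbb R^{r\times r}$ and $c_t\in\mathbb R^{k\times r}$. Define linear maps on $\mathbb R^{k\times r}$ by

$$\mathsf T_t(Z)=Z-(\phi_t^\top Z\psi_t)\,c_t.$$

Put $\beta=\gamma/(96\tau r^5\rho^2)$. Impose (D1)–(D4), the bounds $\hat v_b^\top\hat v_b\preceq\rho^2I$, the equations $\phi_t^\top\hat u_a^\top\hat v_b\psi_t=M_t$, and:

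- **(G1)** $\|\mathsf R[\mathsf T(f^\top\hat v)\tilde v^\top]\|\le\beta\|f\|$ for all row functions $f$ into $\mathbb R^{r\times k}$.
- **(G2)** $\|\mathsf R[\omega g]\|\le\beta\|g\|$ for all scalar column functions $g$ and every matrix entry $\omega$ of $\mathsf T$, viewed as an edge function.

*Feasibility.* Set $\hat u_a=\Sigma^\top U_a$, $\hat v_b=V_b$ and $\tilde v_b=V_b^{-\top}$. The remaining choices depend on the width.

- For width $r$, put $c_t=U_a^\top u_t^\circ v_t^{\circ\top}V_b$, $B_a=U_a$ and $\Theta_t=u_t^\circ u_t^\top$.
- For width 1, put $c_t=v_t^{\circ\top}V_b$ and $B_a=\Theta_t=1$.

The resulting numerical maps are

$$\mathsf T_t^0(Z)=B_a^\top\,\mathsf T_t'(B_a^{-\top}ZV_b^{-1})\,V_b,\qquad\mathsf T_t'(Z)=Z-\Theta_tZv_tv_t^{\circ\top}.\tag{5}$$

By the definition of a link, the maps $\mathsf T'_t$ are independent and have mean zero. For width 1 they are also independent of $U$. Their entries, and those of $B_a^{\pm1}$ and $V_b^{\pm1}$, are bounded by $(\tau\bar r)^{O(1)}$.

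Lemma A.1(a) bounds each of the next three operators by $(\tau\bar r)^{O(1)}/\sqrt D$. This is at most $\beta$ when the constant $c$ is large.

1. The map in (G1) sends $f_a$ to $B_a^\top(\mathsf R\mathsf T')_a(B_a^{-\top}f_a^\top)$. Here $(\mathsf R\mathsf T')_a$ averages at least $D$ independent centered maps.
2. Let $\omega'$ be an entry of $\mathsf T'$. In orthonormal bases, $g\mapsto\mathsf R[\omega'g]$ is $\sum_t\omega_t'\mathbf 1_a\mathbf 1_b^\top/\sqrt{d_ad_b}$. Both of its Bernstein parameters are at most $(\tau\bar r)^{O(1)}/D$. By (5), each entry of $\mathsf T^0$ is a sum of at most $r^4$ such entries, multiplied by bounded row and column functions. This gives (G2).
3. For a column function $g$, (5) gives
$$\mathsf C[\tilde u\,\mathsf T^0(u^\top g)]_b=\mathsf C\big[\tilde uB^\top\,\mathsf T'(B^{-\top}u^\top g_bV_b^{-1})\big]_b\,V_b.$$
The factors $\tilde uB^\top$ and $B^{-\top}u^\top$ equal $I$ for width $r$, and depend only on $U$ for width 1. Conditioning on $U$ in the latter case, we again average independent centered maps. Thus
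$$\|\mathsf C[\tilde u\,\mathsf T^0(u^\top g)]\|\le\beta\|g\|.\tag{6}$$

Since $r^4\le D\le n$, only $O(n)$ events were used.

*Recovery.* Take any feasible degree-8 pseudo-expectation, and apply Lemma A.3 with $x_b^0=\Sigma V_b$. The observation equations say that $\phi_t^\top e_t\psi_t=0$. Hence $e$ agrees with both $\mathsf T(e)$ and $\mathsf T^0(e)$, up to functions of seminorm zero. Conditions (G1) and (6) give

$$\|\mathsf R[e\tilde v^\top]\|\le\beta\|y\|+\|\mathsf R[\mathsf T(u^\top x)\tilde v^\top]\|,$$

$$\|\mathsf C[\tilde ue]\|\le\beta\|x\|+\|\mathsf C[\tilde u\,\mathsf T^0(y^\top\hat v)]\|.$$

Each entry of $\mathsf R[\mathsf T(u^\top x)\tilde v^\top]$ is a sum of at most $r^4$ terms

$$(\text{entry of }u)\cdot\mathsf R\big[\omega\cdot(\text{entry of }x)(\text{entry of }\tilde v)\big].$$

By (G2) and (D1), each term has seminorm at most $\rho^2\beta\|x\|$. The whole matrix therefore has seminorm at most $r^5\rho^2\beta\|x\|$.

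In the same way, the adjoint of (G2) for $\mathsf T^0$ and the bound on $\hat v$ give $\|\mathsf C[\tilde u\,\mathsf T^0(y^\top\hat v)]\|\le r^5\rho^2\beta\|y\|$. Now (2) yields

$$\Delta\le\frac{48\sqrt\tau\,r^5\rho^2\beta}{\gamma}\Delta\le\frac\Delta2.$$

Thus $\Delta=0$, and $\widetilde{\mathbb E}\,\hat u_a^\top\hat v_b=U_a^\top\Sigma V_b$ for all $a,b$. ∎

**Lemma A.7.** *Suppose that $\Omega$ is $K^2$-connected, that at least two parts remain, and that step 1 of Algorithm 3 does not apply. Then one of the two objects in step 2 can be found in polynomial time from $\Omega$ and the partition.*

*Proof.* By Lemma A.5, a multigraph on $n'$ nodes with more than $2n'd$ edges contains a subgraph of minimum degree at least $d$ and gap at least $\gamma$. Let there be $g$ groups and $s$ singletons.

*Case $g\ge s$.* We have $g\ge2$, since otherwise step 1 would apply to the only singleton. Each group and its complement thus have at least $K$ vertices. By connectivity and König's theorem, a matching of size $K$ leaves each group.

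Orient these edges away from their groups. After transposing if needed, at least $gK/2$ of them have a column as their tail. Keep those edges. Their tails are distinct. Let $h$ be the number of distinct heads.

- If $gK/2>2(g+h)D$, the simple graph between groups and heads contains a link of width 1.
- Otherwise $h\ge5gD-g$. Keep one edge per head, and discard those whose head is a singleton. More than $4gD$ edges remain, on at most $2g$ nodes. They contain a link of width $r$.

*Case $s>g$.* After transposing if needed, at least $s/2$ singletons are rows. They have at least $sK^2/2$ edges, which meet some number $h$ of columns.

- If $sK^2/2>2(s+h)K$, these edges contain the required subgraph of minimum degree at least $K$.
- Otherwise $h\ge5sD^2-s$. Keep one edge per column, and discard those whose column is a singleton. Then keep one edge per pair consisting of a row and a group. This loses a factor of at most $D$, because step 1 does not apply. More than $4sD\ge2(s+g)D$ edges remain, and they contain a link of width 1. ∎

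*Proof of Theorem 2.5.* Every step reduces the number of parts, so there are fewer than $n$ steps. The partitions, subgraphs and links depend only on $\Omega$, so they are independent of $U,V$.

Step 1 succeeds by (4) and the second fact above. The other steps succeed by Theorem 2.3 and Lemma A.6. A newly completed submatrix has rank $r$, because (D1) forces both of its factors to span $\mathbb R^r$. A union bound gives total failure probability $O(n^{-2})$. The final group contains every vertex, so its known submatrix is $L$. ∎

### A.5 Necessity of the assumptions

**Incoherence cannot replace smoothing.** Divide the rows and the columns into three equal classes, and observe the entries whose classes differ. This dense pattern has gap $1/2$. The indicator of equal classes has rank 3 and is perfectly incoherent, but it vanishes on every observation.

**The outlier fraction must depend on the gap.** Take two copies of the complete bipartite graph $K_{t,t}$. Join the rows of each to the columns of the other by $\beta t$-regular graphs, where $\beta\le1/2$. The gap is $\gamma=2\beta/(1+\beta)$.

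Negating the factors in one copy preserves a centered Gaussian distribution and changes $L$. Among the observations, it changes only the joining edges, which form a $\gamma/2$ fraction of each row and column. Full recovery is therefore impossible at outlier fraction $\gamma/2$.

**The connectivity must grow with the rank.** A row with fewer than $r$ observations is undetermined. Hence connectivity $r-1$ cannot suffice in Theorem 2.5.
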